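# Exploratory Dropping: Random Releases Are Minimax Optimal for Finding the Stable Poses of Polyhedra from Pose Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In Exploratory Grasping, a robot finds the stable poses of an unknown polyhedron by lifting it and releasing it in a uniformly random orientation, so rare poses take a long time to appear. The robot could instead choose each orientation in light of earlier outcomes. We prove that this gains nothing in the worst case, provided that releases are dissipative and the robot observes only which pose results. For every landing distribution $\lambda$, the minimax expected number of releases, over homogeneous convex polyhedra with landing distribution close to $\lambda$, tends to the coupon collector time $C(\lambda)$ as the tolerance vanishes. The proof shows that any finite family of disjoint small caps of orientations can be routed to $N$ poses in any prescribed way by a nearly spherical polyhedron with exactly $N$ stable poses. A second example shows that order $1/\lambda_{\min}$ releases can be necessary even when the shape is known exactly and only the center of mass is hidden. In contrast, for quasi-static planar parts with no dominant pose, the dependence on $1/\lambda_{\min}$ is at most logarithmic. Finally, with $K$ grasps per pose, one of which succeeds with probability at least $\epsilon$, the minimax number of grasp attempts needed to see every pose is $\Theta((C(\lambda)+NK)/\epsilon)$.

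## 1 Introduction

A robot that is to grasp or inspect an object in each of its resting poses must first bring the object into those poses. Danielczuk et al. [1] do this without supervision by dropping the object at random after every successful grasp. Suppose there are $N$ poses with landing probabilities $\lambda_1\ge\dots\ge\lambda_N$, and each has $K$ grasps, one of which succeeds with probability at least $\epsilon$. For their algorithm BORGES, they bound the number of attempts until every pose is seen by

$$\mathbb E[T_{\rm cover}]\le \frac K\epsilon\sum_{j=1}^N\frac1{\lambda_j+\dots+\lambda_N}. \tag{1}$$

The sum bounds the coupon collector time $C(\lambda)$, and it is at least $1/\lambda_{\min}$.

This dependence on $\lambda$ looks avoidable. The landing distribution is produced by randomizing the orientation, which a robot holding the object is not obliged to do. A rigid convex body is also more structured than an urn, since nearby orientations tend to settle in the same pose. For planar parts, bisection exploits this and can give an exponential saving. We show that in three dimensions, convexity and uniform density give no worst-case saving, even in the leading constant.

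Our contributions, for dissipative releases, are:

1. A construction of homogeneous convex polyhedra that have exactly $N$ stable poses and prescribed outcomes on any finite family of disjoint small caps of orientations.
2. A proof that random releases are minimax optimal when the feedback is the pose label, for every $\lambda$ and up to an arbitrarily small tolerance.
3. An $\Omega(1/\lambda_{\min})$ lower bound for a polyhedron with exactly known shape, $O(1/\lambda_{\min})$ faces and unknown center of mass.
4. Upper and lower bounds, matching up to an absolute constant, which show that (1) can be improved to $(C(\lambda)+NK)/\epsilon$ and no further, even by a robot that chooses its releases from pose labels and grasp outcomes.

## 2 Related Work

Exploratory Grasping was introduced in [1] and extended to large grasp sets by Fu et al. [2]. Both treat the landing distribution as given. To our knowledge, (1) is the best published cover time bound for this problem, and no lower bound has been given for chosen releases.

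Work on part feeding relates landing probabilities to geometry. Goldberg et al. [3] estimate them from a model of the part. Kriegman [4] computes capture regions assuming only that the dynamics dissipate energy, and we use his energy barrier principle throughout. Moll and Erdmann [5] shape the pose distribution through the drop height and the support surface. Baktash et al. [6] design shapes with target resting probabilities by numerical optimization. These methods have a model of the object, while our robot does not. A by-product of our results is that every target distribution can be approximated by a homogeneous convex polyhedron with no extra stable poses.

The closest mathematical work classifies convex bodies by their equilibria. Várkonyi and Domokos [7] realize all positive numbers of stable and unstable points. Domokos, Lángi and Szabó [8] realize every combinatorial type of Morse–Smale complex. Lángi [9] transfers equilibrium counts from smooth bodies to polyhedra, and we use his theorem as a black box. These results prescribe counts and adjacencies. A lower bound also requires control over where the capture regions lie and how large they are, which is what we add.

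We borrow several further ideas. Perturbing a ball radially, and creating a stable pose by truncating near an unstable one, come from [7]. Correcting the centroid through local changes at points that surround it appears in [9]. Dumitrescu and Tóth [10] construct nearly spherical inhomogeneous polyhedra with one stable face. Our interleaved capture regions resemble a finite stage of the Lakes of Wada [11].

## 3 Exploratory Dropping: Problem Statement

### 3.1 Objects and Poses

An object is a convex polyhedron $P\subset\mathbb R^3$ with a center of mass $c$ in its interior. It is *homogeneous* if $c$ is the centroid of $P$. An orientation is described by the direction $u\in\mathbb S^2$ of gravity in the object's frame. When the object touches the table, its center of mass is at height

$$h(u)=\max_{x\in P}\,(x-c)\cdot u .$$

The *foot* of a face is the orthogonal projection of $c$ onto its plane. A face is a *stable pose* if its relative interior contains its foot, and its outer normal is then a *resting direction*. We write $\sigma$ for the uniform probability measure on $\mathbb S^2$ and $B(v,\theta)$ for the closed cap of angular radius $\theta$ about $v$. Thus $\sigma(B(v,\theta))=\sin^2(\theta/2)$.

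### 3.2 Assumptions

**Assumption 3.1. Dissipative Releases:** After a release in orientation $u$, the orientation follows a continuous path to a resting direction, and $h\le h(u)$ along the path. The outcome may be random, with a law that depends only on the object and, measurably, on $u$.

The height condition holds for any object that is let go at rest in contact with the table and gains no energy. Our lower bounds hold for all such dynamics at once. The *landing distribution* $\lambda(P)$ is the law of the outcome when $u\sim\sigma$.

**Assumption 3.2. Pose Feedback:** The robot may choose each release orientation exactly, using earlier observations and its own randomness. After a release it observes the index of the resulting pose and nothing else.

This reflects the use of the camera in [1], where it identifies poses but is not relied on to recover the shape. Some limit on sensing is necessary, since a robot that knows both $P$ and $c$ can compute every stable pose.

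### 3.3 Objective

Let $Y$ be the number of releases until every stable pose has occurred. The robot aims to minimize $\mathbb E[Y]$. With uniformly random releases and landing distribution $\lambda$, this expectation is the coupon collector time [12]

$$C(\lambda)=\int_0^\infty\Big(1-\prod_{s=1}^N(1-e^{-\lambda_st})\Big)\,dt\ \ge\ \max\{N,\,1/\lambda_{\min}\}. \tag{2}$$

**Definition 3.1.** Fix $N\ge2$, a probability vector $\lambda$ with $N$ positive entries, any directions $w_1,\dots,w_N$, and $0<\eta\le1/4$. The class $\mathcal P(\lambda,\eta)$ consists of the homogeneous convex polyhedra $P$ with centroid at the origin and exactly $N$ stable poses, indexed so that:

- $P$ is within Hausdorff distance $\eta$ of the unit ball;
- the resting direction of pose $s$ lies in $B(w_s,\eta)$;
- $(1-\eta)\lambda_s\le\lambda_s(P)\le(1+\eta)\lambda_s$ for all $s$ and all dynamics satisfying Assumption 3.1.

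The robot may know the class. It then knows the shape, the resting directions and the landing probabilities in advance, each to accuracy $\eta$.

## 4 Limits of Chosen Releases

All proofs are in Section A of the supplementary material.

### 4.1 Prescribing Capture Regions

**Theorem 4.1.** *Let $D_1,\dots,D_M$ be pairwise disjoint closed caps with radii in $(0,\pi/2)$. Let $1\le N\le M$, and let $\ell:\{1,\dots,M\}\to\{1,\dots,N\}$ satisfy $\ell(s)=s$ for $s\le N$. For every $\eta>0$ there is a homogeneous convex polyhedron, with centroid at the origin and within Hausdorff distance $\eta$ of the unit ball, such that:*

1. *it has exactly $N$ stable poses, and the resting direction of pose $s$ lies in $D_s$;*
2. *under Assumption 3.1, every release in $D_i$ ends in pose $\ell(i)$.*

The caps can be tiny and can fill almost all of the sphere. Those with a common label are joined through the gaps into one valley of $h$, and ridges separate the $N$ valleys. Convexity costs nothing because the relief can be made arbitrarily shallow. Homogeneity imposes three equations, which we satisfy by adding hills that create no new stable pose.

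### 4.2 Optimality of Random Releases

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, for every release strategy there is a polyhedron $P\in\mathcal P(\lambda,\eta)$ on which*

$$\mathbb E[Y]\ge(1-\eta)\,C(\lambda).$$

*Uniformly random releases satisfy $\mathbb E[Y]\le C(\lambda)/(1-\eta)$ on every $P\in\mathcal P(\lambda,\eta)$. Hence the minimax value of $\mathbb E[Y]$ over this class tends to $C(\lambda)$ as $\eta\to0$.*

The idea is to label the caps of a fine packing independently according to $\lambda$. Each release then either repeats an old outcome or draws a new coupon. For example, $N$ almost equally likely poses can require about $N\ln N$ releases, although $N$ well-placed releases would find them all.

### 4.3 Objects of Known Shape

The objects in Theorem 4.2 hide their structure in fine surface detail, and we do not bound their number of faces. The next example shows that the factor $1/\lambda_{\min}$ survives perfect knowledge of the shape if the mass distribution is unknown.

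**Theorem 4.3.** *For every sufficiently small $\alpha>0$ there is a convex polyhedron $P$ with $O(\alpha^{-2})$ faces, and there are $m=\Omega(\alpha^{-2})$ interior points $c_1,\dots,c_m$, such that under Assumption 3.1:*

1. *each object $(P,c_j)$ has exactly two stable poses, with $\lambda_{\min}=\Theta(\alpha^2)$;*
2. *every strategy that knows $P$ and $c_1,\dots,c_m$, and whose feedback is the face on which the object comes to rest, has $\mathbb E[Y]\ge(m+1)/2=\Omega(1/\lambda_{\min})$ on some $(P,c_j)$.*

*All implied constants are absolute.*

Since $C(\lambda)\le2/\lambda_{\min}$ for two poses, random releases are optimal here up to a constant.

### 4.4 Comparison with Planar Parts

For a convex polygon rolling quasi-statically in a vertical plane, the orientations form a circle. The capture regions are the arcs between consecutive maxima of $h$.

**Proposition 4.4.** *There is a deterministic strategy with pose feedback that, on every such polygon with $N\ge2$ stable poses, achieves*

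$$Y\le\frac{2}{1-\lambda_{\max}}+N\log_2\frac1{\lambda_{\min}}.$$

A square with one corner slightly cut off, perpendicular to the diagonal, has a rare fifth pose that is found in $O(\log(1/\lambda_{\min}))$ releases. By Theorem 4.2, polyhedra with almost the same landing distribution need $\Omega(1/\lambda_{\min})$.

## 5 The Cover Time of Exploratory Grasping

We now count grasp attempts, as in [1]. Each pose has $K$ grasps with unknown success probabilities, at least one of which is $\epsilon$ or more. A success is followed by a release. A failure leaves the pose unchanged or topples the object. The initial pose comes from one free release, and $T_{\rm cover}$ is the number of attempts until every pose has occurred. The success probabilities are free parameters of the model.

For the upper bound, run the following rule separately in each pose. Let $n_a$ and $S_a$ be the numbers of attempts and successes of grasp $a$, and let $S=\sum_aS_a$. Attempt a grasp minimizing

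$$\frac{n_a}{S_a+b},\qquad b=1+\frac SK. \tag{3}$$

Like BORGES, this keeps one independent learner per pose, and it does not need $N$, $\lambda$ or $\epsilon$. It is designed for coverage, and we do not claim that it has vanishing regret.

**Theorem 5.1.** *Let $N\ge2$, $K\ge1$ and $0<\epsilon\le1$.*

1. *With random releases, landing distribution $\lambda$ and arbitrary toppling, rule (3) satisfies*
$$\mathbb E[T_{\rm cover}]\le\frac{4C(\lambda)+9NK}{\epsilon}.$$
2. *Under Assumption 3.1, consider any algorithm that chooses grasps and release orientations from pose indices and grasp outcomes. There are a polyhedron $P\in\mathcal P(\lambda,\eta)$ and admissible success probabilities, with no toppling, for which*
$$\mathbb E[T_{\rm cover}]\ge\frac{C(\lambda)+NK}{8\epsilon}.$$

Since $C(\lambda(P))\le\frac43C(\lambda)$ on $\mathcal P(\lambda,\eta)$, the minimax cover time over this class is $\Theta((C(\lambda)+NK)/\epsilon)$. The costs of finding grasps and finding poses therefore add, whereas (1) multiplies them. For uniform $\lambda$, the order falls from $NK\log N/\epsilon$ to $N(K+\log N)/\epsilon$. When $C(\lambda)\ge NK$, the factor $K$ disappears.

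## 6 Future Work

We do not know whether polynomially many faces suffice for the logarithmic factor in Theorem 4.2, or whether that factor persists when the shape is known exactly. Our lower bounds also indicate where a faster method must look. It has to restrict the class of objects or use more than the final pose, for example the rolling trajectory or the torque on the gripper.

## References

[1] M. Danielczuk, A. Balakrishna, D. S. Brown, S. Devgon, K. Goldberg. Exploratory Grasping: Asymptotically optimal algorithms for grasping challenging polyhedral objects. *CoRL*, 2020. arXiv:2011.05632.

[2] L. Fu, M. Danielczuk, A. Balakrishna, D. S. Brown, J. Ichnowski, E. Solowjow, K. Goldberg. LEGS: Learning efficient grasp sets for Exploratory Grasping. *ICRA*, 2022. arXiv:2111.15002.

[3] K. Goldberg, B. Mirtich, Y. Zhuang, J. Craig, B. Carlisle, J. Canny. Part pose statistics: Estimators and experiments. *IEEE Trans. Robotics and Automation* 15(5), 1999.

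[4] D. J. Kriegman. Let them fall where they may: Capture regions of curved objects and polyhedra. *Int. J. Robotics Research*, 1997.

[5] M. Moll, M. A. Erdmann. Manipulation of pose distributions. *Int. J. Robotics Research*, 2002.

[6] H. Baktash, N. Sharp, Q. Zhou, K. Crane, A. Jacobson. Putting rigid bodies to rest. *ACM Trans. Graphics*, 2025.

[7] P. L. Várkonyi, G. Domokos. Static equilibria of rigid bodies: Dice, pebbles, and the Poincaré–Hopf theorem. *J. Nonlinear Science* 16, 2006.

[8] G. Domokos, Z. Lángi, T. Szabó. A topological classification of convex bodies. *Geometriae Dedicata*, 2016. arXiv:1204.5494.

[9] Z. Lángi. A solution to some problems of Conway and Guy on monostable polyhedra. *Bull. London Math. Soc.*, 2022. arXiv:2008.02090.

[10] A. Dumitrescu, C. D. Tóth. On the cover of the rolling stone. *SODA*, 2020.

[11] K. Yoneyama. Theory of continuous set of points. *Tôhoku Math. J.* 12, 1917.

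[12] P. Flajolet, D. Gardy, L. Thimonier. Birthday paradox, coupon collectors, caching algorithms and self-organizing search. *Discrete Applied Math.* 39, 1992.

# Supplementary Material

## A Proofs

Besides textbook facts and formula (2), we use the following consequence of Theorem 2 of [9] (arXiv numbering), taken with the trivial symmetry group.

**Theorem A.1 (Lángi).** *Let $\mathcal K\subset\mathbb R^3$ be a convex body with centroid at the origin and a smooth boundary of positive curvature. Suppose that $x\mapsto|x|$ is a Morse function on $\partial\mathcal K$ with exactly $N$ local minima. Then, arbitrarily close to $\mathcal K$ in Hausdorff distance, there is a convex polyhedron with centroid at the origin and exactly $N$ stable poses.*

### A.1 Proof of Theorem 4.1

**Lemma A.2.** *Every local minimum of $h$ is a resting direction.*

*Proof.* Let $u$ be a local minimum, and let $F\subset P$ be the set on which $(x-c)\cdot u$ is maximal. Since $P$ has finitely many vertices, for each unit vector $w\perp u$ and all small $t>0$,

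$$h(u\cos t+w\sin t)=h(u)\cos t+\sin t\,\max_{x\in F}(x-c)\cdot w .$$

As $h(u)>0$, local minimality forces the last maximum to be positive for every $w$. So $F$ has points strictly on both sides of every line through $c+h(u)u$ in the supporting plane. Hence $F$ is a two-dimensional face with this point in its relative interior. ∎

Let $v_i$ be the center of $D_i$.

**Lemma A.3.** *There are pairwise disjoint compact sets $W_1,\dots,W_N\subset\mathbb S^2$ with $D_i\subset\operatorname{int}W_{\ell(i)}$, and a smooth Morse function $f$ on $\mathbb S^2$ with exactly $N$ local minima, such that*

- *(a) $\max_{D_i}f<\min_{\partial W_{\ell(i)}}f$ for every $i\le M$;*
- *(b) $f(v_s)<\min_{W_s\setminus\operatorname{int}D_s}f$ for every $s\le N$;*
- *(c) $\int f(u)\,u\,d\sigma(u)=0$.*

*Proof.* **Step 1: the valleys.** Take any smooth Morse function $g$ on $\mathbb S^2$ with exactly $N$ local minima $z_1,\dots,z_N$, such as the height function of a sphere embedded with $N$ legs. By the Morse lemma, there are disjoint closed coordinate discs $L_s$ centered at $z_s$ on which $g=g(z_s)+|x|^2$. Choose distinct points $y_i\in\operatorname{int}L_{\ell(i)}$, with $y_s=z_s$ for $s\le N$.

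The diffeomorphisms of a connected surface act transitively on ordered tuples of distinct points. So some diffeomorphism $\psi_0$ has $\psi_0(v_i)=y_i$ for all $i$. This is the step that fails on a circle.

Next take a smooth vector field, supported in slightly enlarged disjoint caps, that vanishes at each $v_i$ and points toward $v_i$ on the rest of $D_i$. Flowing for long enough gives a diffeomorphism $\psi_1$ that fixes each $v_i$ and maps $D_i$ into $\psi_0^{-1}(\operatorname{int}L_{\ell(i)})$. Set

$$\psi=\psi_0\circ\psi_1,\qquad f_0=g\circ\psi,\qquad W_s=\psi^{-1}(L_s).$$

Then $f_0$ is Morse with exactly $N$ local minima. It satisfies (a) and (b) because of the form of $g$ on $L_s$.

**Step 2: balancing.** Let $\Omega$ be the open set of regular points of $f_0$ outside the caps. An open hemisphere is connected and lies in no single $D_i$, so the disjoint closed caps do not cover it. The uncovered part is open and $f_0$ has finitely many critical points, so $\Omega$ meets every open hemisphere.

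By compactness there are distinct $p_1,\dots,p_k\in\Omega$ with $\max_jp_j\cdot w>0$ for every unit vector $w$. This property is stable under small perturbations. It says that every vector in $\mathbb R^3$ is a nonnegative combination of the $p_j$.

Choose disjoint coordinate neighborhoods in $\Omega$, centered at the $p_j$, in which $f_0=f_0(p_j)+x_1$. For small $r>0$ define a bump $\chi_j=q(|x|^2)$ in the $j$th chart, where $q(t)=\exp(-1/(r^2-t))$ for $t<r^2$ and $q(t)=0$ otherwise. Put $\mu_j=\int\chi_j(u)\,u\,d\sigma$.

As $r\to0$ we have $\mu_j/\int\chi_j\,d\sigma\to p_j$. Fix $r$ so small that every vector is a nonnegative combination of the $\mu_j$. Then there are $a_j\ge0$ and $\kappa_j\ge1$ with

$$\sum_ja_j\mu_j=-\int f_0(u)\,u\,d\sigma,\qquad\sum_j\kappa_j\mu_j=0.$$

For the second identity, represent $-\sum_j\mu_j$ and add one to each coefficient. For every $t>0$, the function

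$$f=f_0+\sum_j(a_j+t\kappa_j)\chi_j$$

satisfies (c). It satisfies (a) and (b) because $f\ge f_0$, with equality on the caps.

**Step 3: no new minima.** In the $j$th chart, $f=\text{const}+x_1+a\,q(|x|^2)$ with $a=a_j+t\kappa_j>0$. Any critical point there has $|x|<r$, where $q'<0$. Since $\partial_2f=2ax_2q'$, it has $x_2=0$. At such a point

$$\partial_{22}f=2aq'<0,\qquad\partial_{12}f=0.$$

So the point is not a local minimum. It is degenerate only if $-1/a$ is a critical value of $x_1\mapsto\partial_1\chi_j(x_1,0)$. By Sard's theorem this excludes a null set of $t$. For any other $t$, the function $f$ is Morse with exactly $N$ local minima. ∎

We now turn $f$ into a solid. For small $\tau>0$, let $\mathcal K_\tau$ be the star-shaped body with radial function

$$r_\tau(u)=(1+\tau f(u))^{1/4}.$$

Since $r_\tau\to1$ in $C^2$, the body is convex with positively curved boundary for small $\tau$. By polar coordinates and (c),

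$$\int_{\mathcal K_\tau}x\,dx=\pi\int r_\tau(u)^4\,u\,d\sigma=0.$$

The distance function on its boundary is $r_\tau$, which is Morse with exactly $N$ local minima. Theorem A.1 gives a polyhedron $P_\tau$ within distance $\tau^2$ of $\mathcal K_\tau$, with centroid at the origin and exactly $N$ stable poses.

For small $\tau$ we have $r_\tau\ge1/2$ and $|r_\tau(w)-r_\tau(u)|\le A\tau|w-u|$, with $A$ depending only on $f$. Using $w\cdot u=1-|w-u|^2/2$,

$$r_\tau(w)\,w\cdot u\le r_\tau(u)+A\tau|w-u|-\tfrac14|w-u|^2\le r_\tau(u)+A^2\tau^2 .$$

So the support function of $\mathcal K_\tau$ lies between $r_\tau$ and $r_\tau+A^2\tau^2$. The height function of $P_\tau$ therefore satisfies, uniformly on the sphere,

$$h=1+\tau f/4+O(\tau^2).$$

The inequalities (a) and (b) are strict and do not involve $\tau$. Fix $\tau$ so small that they hold with $h$ in place of $f$, and that $P_\tau$ is within $\eta$ of the unit ball.

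By (b), the minimum of $h$ over $W_s$ is attained in $\operatorname{int}D_s$. By Lemma A.2, the minimizer is a resting direction, and we call its pose $s$. This accounts for all $N$ poses, so $W_s$ contains no other resting direction. By (a), a path that starts at $u\in D_i$ and keeps $h\le h(u)$ cannot meet $\partial W_{\ell(i)}$. It stays in $W_{\ell(i)}$ and ends in pose $\ell(i)$. ∎

### A.2 Proof of Theorem 4.2

The integrand in (2) is decreasing in each $\lambda_s$. So $\lambda_s(P)\ge(1-\eta)\lambda_s$ and a change of variables give $C(\lambda(P))\le C(\lambda)/(1-\eta)$. This is the upper bound.

For the lower bound, fix a strategy. Each release is a function of a random seed $\omega$ and the earlier pose indices. Let $G$ be the number of independent draws from $\lambda$ needed to see every index. Choose an integer $Q$ with $\mathbb E\min(G,Q)\ge(1-\eta/2)C(\lambda)$, and put

$$\gamma=\frac{\eta}{4Q},\qquad \xi=\min\Big\{\gamma N^{-Q},\ \frac{\eta\lambda_{\min}}2,\ \frac12\sin^2\frac\eta4\Big\}.$$

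**Step 1: a randomly labeled packing.** Let $0<\rho\le\eta/4$. By the Vitali covering theorem, there is a finite family of disjoint closed caps of radius at most $\rho$ and total measure at least $1-\xi$. Label the caps independently according to $\lambda$, and let $A_s$ be the total measure labeled $s$. Let $\mathcal E$ be the event that, for every $s$,

- $|A_s-\mathbb EA_s|\le\eta\lambda_s/2$, and
- some cap labeled $s$ lies in $B(w_s,\eta)$.

Each cap has measure at most $\rho^2$, so $\operatorname{Var}A_s\le\rho^2$. The caps meeting $B(w_s,\eta/2)$ have total measure at least $\xi$. There are thus at least $\xi/\rho^2$ of them, and all lie in $B(w_s,\eta)$. By Chebyshev's inequality and a union bound,

$$\Pr(\mathcal E^c)\le\sum_{s}\Big(\frac{4\rho^2}{\eta^2\lambda_s^2}+(1-\lambda_s)^{\xi/\rho^2}\Big).$$

Fix $\rho$ so that this is at most $\gamma$. The estimate holds for every rotation of the packing.

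**Step 2: avoiding the gaps.** For a given seed, at most $1+N+\dots+N^{Q-1}\le N^Q$ orientations can occur among the first $Q$ releases. Call the seed *good* if they all lie in caps. If the packing is rotated uniformly at random, each fixed orientation is uncovered with probability at most $\xi$. By Fubini's theorem, some rotation makes the seed good with probability at least $1-N^Q\xi\ge1-\gamma$. Fix this rotation before drawing the labels.

**Step 3: realizing the labels.** For each labeling in $\mathcal E$, number the caps so that $D_s$ has label $s$ and lies in $B(w_s,\eta)$ for $s\le N$, and apply Theorem 4.1. Under any admissible dynamics, the resulting polyhedron has $A_s\le\lambda_s(P)\le A_s+\xi$. Since $(1-\xi)\lambda_s\le\mathbb EA_s\le\lambda_s$, it belongs to $\mathcal P(\lambda,\eta)$.

**Step 4: collecting coupons.** For a good seed and an arbitrary labeling, run the strategy for $Q$ releases, answering each with the label of its cap. Let $Y'$ be the first time that all labels have appeared, or $Q$ if this does not happen.

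A release in a previously used cap repeats a label. A release in a new cap returns a label with law $\lambda$, independently of the past. So, for every good seed, $Y'$ stochastically dominates $\min(G,Q)$. As $Y'\le Q$,

$$\mathbb E\big[Y';\ \omega\text{ good},\ \mathcal E\big]\ge\mathbb E\min(G,Q)-2\gamma Q\ge(1-\eta)C(\lambda).$$

On this event, $Y'=\min(Y,Q)$ for the polyhedron of Step 3. The seed is independent of the labels, so at least one labeling in $\mathcal E$ gives a polyhedron with $\mathbb E[Y]\ge(1-\eta)C(\lambda)$. ∎

### A.3 Proof of Theorem 4.3

**Step 1: the polyhedron.** Fix a unit vector $e$. Let $u_1,\dots,u_m$ be a maximal subset of $B(e,\pi/8)$ with pairwise angles at least $10\alpha$. Comparing areas gives $m=\Omega(\alpha^{-2})$. Put $u_0=-e$, $\alpha_0=\pi/4$, and $\alpha_j=\alpha$ for $j\ge1$. The caps $B(u_j,\alpha_j)$ are pairwise disjoint.

Let $\Gamma$ be the sphere with the interiors of these caps removed. Let $U$ be a maximal subset of $\Gamma$ with pairwise angles at least $\beta=\alpha/4$. Then $|U|=O(\alpha^{-2})$, and every point of $\Gamma$ is within angle $\beta$ of $U$. Define

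$$P=\{x:\ x\cdot u\le1\text{ for }u\in U,\quad x\cdot u_j\le\cos\alpha_j\text{ for }0\le j\le m\},$$

and let $c_j=-u_j/2$ for $1\le j\le m$. These points are interior because $1/2<\cos(\pi/4)$.

The polyhedron contains $\Gamma$. Its face with normal $u_j$ therefore contains the disc of radius $\sin\alpha_j$ spanned by the boundary of the $j$th cap. If $x\in P$ points into $\Gamma$, then $|x|\le\sec\beta$. If it points into one of the caps, then $|x|\le1$. So $P$ lies in the ball of radius $\sec\beta$. For small $\alpha$,

$$R:=\sqrt{\sec^2\beta-\cos^2\alpha}\le1.1\,\alpha .$$

**Step 2: the stable poses of $(P,c_j)$.** A face with normal $n$, at distance $d$ from the origin, lies within $\sqrt{\sec^2\beta-d^2}$ of the point $dn$. Its foot is at distance $\frac12\sin\angle(n,u_j)$ from $dn$. For small $\alpha$ there are four cases.

- If $n\in U$, then $n$ is at angle at least $\alpha$ from $u_j$ and at least $\pi/8$ from $-u_j$. Since $\frac12\sin\alpha>\tan\beta$, the face is unstable.
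- If $n=u_k$ with $k\ne0,j$, then $\angle(n,u_j)\in[10\alpha,\pi/4]$. Since $\frac12\sin10\alpha>R$, the face is unstable.
- If $n=u_j$, the foot is the center of the disc, so the face is stable.
- If $n=u_0$, the foot is within $1/2<\sin(\pi/4)$ of the center of the disc, so the face is stable.

The resting directions are thus exactly $u_0$ and $u_j$.

**Step 3: the capture region of $u_j$.** With $\theta=\angle(u,u_j)$, the height is $h(u)=\max_{x\in P}x\cdot u+\frac12\cos\theta$. Up to errors $O(\alpha^4)$,

$$
\begin{aligned}
\theta=0:&\quad h=\cos\alpha+\tfrac12=\tfrac32-\tfrac12\alpha^2,\\
\theta\le\alpha/4:&\quad h\le\cos\alpha+\tfrac{\alpha R}4+\tfrac12\le\tfrac32-0.225\,\alpha^2,\\
\theta=2\alpha/3:&\quad h\ge\cos\tfrac\alpha3+\tfrac12\cos\tfrac{2\alpha}3=\tfrac32-\tfrac16\alpha^2,\\
\theta\ge3\alpha:&\quad h\le\sec\beta+\tfrac12\cos3\alpha\le\tfrac32-2\alpha^2 .
\end{aligned}
$$

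For the second line, put $z=x\cdot u_j\le\cos\alpha$ for $x\in P$. Then $x\cdot u\le z\cos\theta+\sin\theta\sqrt{\sec^2\beta-z^2}$. This expression increases in $z$ up to $\sec\beta\cos\theta\ge\cos\alpha$, so it is at most $\cos\alpha+\theta R$. For the third line, take $x$ to be the point of $\partial B(u_j,\alpha)$ nearest to $u$.

By the second and third lines, a release in $B(u_j,\alpha/4)$ cannot cross the circle $\theta=2\alpha/3$, so it ends at $u_j$. By the first and fourth, a release outside $B(u_j,3\alpha)$ starts too low to end at $u_j$. Hence

$$\sin^2(\alpha/8)\le\lambda_{\min}\le\sin^2(3\alpha/2).$$

**Step 4: the lower bound.** Fix the seed, and consider the releases that the strategy would make if every outcome were $u_0$. Let $t_j$ be the first time this sequence enters $B(u_j,3\alpha)$. On $(P,c_j)$ the strategy follows this sequence up to time $t_j$, so $Y\ge t_j$. The caps are disjoint, so the finite $t_j$ are distinct positive integers, and $\frac1m\sum_jt_j\ge(m+1)/2$. Averaging over the seed completes the proof. ∎

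### A.4 Proof of Proposition 4.4

Give the circle length one. In round $k=0,1,\dots$, the strategy determines the outcome at every multiple of $2^{-k}$.

At first it releases at every new grid point. Let $k_0\ge1$ be the first round after which two poses have been seen. After round $k_0-1$, all grid points lay in one capture arc. The complementary arc has length at least $1-\lambda_{\max}$ and contains no grid point, so $2^{-(k_0-1)}\ge1-\lambda_{\max}$. These rounds therefore use $2^{k_0}\le2/(1-\lambda_{\max})$ releases.

In later rounds, suppose that two consecutive grid points have the same outcome. Their capture arc contains one of the two arcs joining them. One of these passes through a grid point with another outcome, so the capture arc contains the gap between the two points, and its midpoint needs no release. At most $N$ gaps have different outcomes at their ends, so each later round uses at most $N$ releases.

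Once $2^{-k}<\lambda_{\min}$, every capture arc contains a grid point. Only poses that were already observed are ever inferred, so every pose has then occurred. This takes at most $\log_2(1/\lambda_{\min})$ later rounds. ∎

### A.5 Proof of Theorem 5.1

**Upper bound.** Fix a pose and a grasp $*$ in it with success probability at least $\epsilon$. Let $X_1,X_2,\dots$ be the outcomes of its successive attempts, and put

$$Z=\sup_{n\ge0}\Big(\frac{\epsilon n}2-\sum_{i\le n}X_i\Big).$$

We have $\mathbb Ee^{\epsilon/2-X_i}\le\exp(\epsilon/2-\epsilon(1-e^{-1}))\le1$. The maximal inequality for nonnegative supermartingales gives $\Pr(Z\ge z)\le e^{-z}$. So $\mathbb EZ\le1$ and $\mathbb EZ^2\le2$.

At all times $n_*\le\frac2\epsilon(S_*+Z)$, so the index (3) of grasp $*$ is at most $\frac2\epsilon\max(1,Z/b)$. Stop at any finite time. For each grasp $a$ that has been attempted, let $S_a'$ and $b_a'$ be the values of $S_a$ and $b$ just before its last attempt. Its index was then minimal, so

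$$n_a-1\le\frac2\epsilon\max\Big(1,\frac Z{b_a'}\Big)(S_a'+b_a').$$

If $b_a'\ge Z$, the right side is at most $\frac2\epsilon(S_a+b)$, and $\sum_a(S_a+b)=2S+K$.

If $b_a'<Z$, the right side is at most $\frac2\epsilon Z(S_a'+1)$. Over grasps of this second kind, $\sum_aS_a'\le KZ$, because $1+S/K<Z$ just before the latest of their last attempts.

On every sample path, therefore,

$$\sum_an_a\le K+\frac2\epsilon\big(2S+K+KZ+KZ^2\big).$$

Sum this over poses at time $\min(t,T_{\rm cover})$. Releases give independent draws from $\lambda$, so the total number of successes is at most the coupon collector time of these draws, whatever the toppling. Taking expectations and letting $t\to\infty$,

$$\mathbb E[T_{\rm cover}]\le NK+\frac{4C(\lambda)+8NK}\epsilon\le\frac{4C(\lambda)+9NK}\epsilon .$$

**Lower bound.** Allow no toppling. In each pose, independently choose one grasp uniformly at random to have success probability $\epsilon$, and give the others probability zero.

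Regard these choices, the grasp outcomes and the algorithm's randomness as a seed. The algorithm then defines a release strategy, which we extend arbitrarily if it stops making releases. Theorem 4.2 gives $P\in\mathcal P(\lambda,\eta)$ with $\mathbb E[Y]\ge\frac34C(\lambda)$. We may assume that $T_{\rm cover}$ is almost surely finite on $P$.

Covering takes $Y-1$ successes, and each attempt succeeds with conditional probability at most $\epsilon$. Since $C(\lambda)\ge2$,

$$\mathbb E[T_{\rm cover}]\ge\frac{\mathbb E[Y]-1}\epsilon\ge\frac{C(\lambda)}{4\epsilon}.$$

On the first arrival in a pose, its good grasp is uniform and independent of the history and of the algorithm's randomness. Given these, the grasps tried until the first success follow a fixed sequence. A success within $t$ attempts thus has probability at most $t\epsilon/K$. The expected time to leave the pose is at least $\sum_{t\ge0}(1-t\epsilon/K)_+\ge K/(2\epsilon)$. The first $N-1$ poses discovered must all be left, so

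$$\mathbb E[T_{\rm cover}]\ge\frac{(N-1)K}{2\epsilon}\ge\frac{NK}{4\epsilon}.$$

Averaging the two bounds gives $(C(\lambda)+NK)/(8\epsilon)$. This holds on average over the good grasps, so it holds for some fixed choice of them. ∎
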